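\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand*\md{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Strong Solutions of Controlled SDEs with Merely Measurable Drift:\\ The Sharp Threshold for Open-Loop Controls}
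\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $\md X_t=b(t,X_t,\alpha_t)\md t+\sqrt2\md W_t$ in $\R^d$ for a prescribed adapted control $\alpha$. The drift is only measurable in the state and is dominated, uniformly in the action, by a function in $L^p$ with $d+2<p<\infty$. We prove that there is a pathwise unique strong solution if, almost surely, the set of times $t$ with $\alpha_t\ne\alpha_{t-h}$ has measure $O(h^{\gamma_p})$, where $\gamma_p=p/(2p-d-2)$. This exponent is optimal. For every smaller one, a suitable drift and a two-valued control give two strong solutions with different laws, and for $d\ge2$ another such control gives a weak solution but no strong solution. For bounded drifts that are $\beta$-H\"older in the state, $0\le\beta<1$, the condition $o(h^{(1-\beta)/2})$ is sufficient and $O(h^{(1-\beta)/2})$ is not. The same theorem covers every semimartingale control when the drift is also Lipschitz in the action, with a Lipschitz constant in $L^p$. For bounded drifts it covers bang-bang controls that switch on the zero set of a Brownian motion.

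As an application, when the drift and the running cost have an $L^p$ envelope, the mollified value functions converge for every standard Borel action set. The limit is the value of the strong formulation over the well-posed controls above, and it solves the Hamilton--Jacobi--Bellman equation in which the infimum over actions is replaced by an essential infimum.
\end{abstract}

\noindent\textbf{Key words.} measurable drift, open-loop control, strong solution, Zvonkin transform, Tsirelson equation, HJB equation

\smallskip
\noindent\textbf{AMS subject classifications.} 60H10, 60H50, 93E20

\section{Introduction}

This paper concerns the controlled stochastic differential equation (SDE)
\begin{equation}\label{eq:state}
\md X_t=b(t,X_t,\alpha_t)\md t+\sqrt2\md W_t,\qquad X_0=x\in\R^d,\quad t\in[0,T].
\end{equation}
The drift $b$ is only measurable in the state, and the control $\alpha$ is a given progressively measurable process. We ask when $\alpha$ determines the state, that is, when \eqref{eq:state} has a unique strong solution. The strong formulation of stochastic control begins with this property.

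For a Markov feedback the drift is deterministic, and the theorems of Zvonkin \cite{Zvonkin}, Veretennikov \cite{Veretennikov} and Krylov and R\"ockner \cite{KR} apply. An open-loop control makes the drift random, and a random drift can cancel the regularizing effect of the noise. Flandoli, Gubinelli and Priola \cite{FGP} pointed out this obstacle. Du and Wei \cite[Appendix~B]{DW} showed that for the control $\alpha=\sqrt2W$ and suitable bounded drifts, \eqref{eq:state} has solutions with different laws, or no solution at all.

Work on control with measurable coefficients has therefore gone around the question. One can use a weak or relaxed formulation, in which the state is part of the control system \cite{DW,Criens,CPP}. One can put solvability into the definition of an admissible control \cite{deFeo,MPT2}. One can also require the control-dependent part of the drift to be smooth \cite{MPT2} or of bounded variation \cite{Bogso} in the state.

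The closest results on strong solutions come from the theory of SDEs with random drift. Duboscq and R\'eveillac \cite{DR} studied regularization by noise under Malliavin differentiability. Zhao \cite{Zhao} proved well-posedness when the drift and its Malliavin derivative are H\"older continuous in space. In dimension one, Menoukeu-Pamen and Tangpi \cite{MPT1} treated a measurable deterministic drift plus a smooth random one, and Holden, Karlsen and Pang \cite{HKP} treated weakly differentiable random drifts with a one-sided gradient bound. These results do not cover a random on--off switch acting on a measurable field. Indeed, a $\{0,1\}$-valued random variable is Malliavin differentiable only if it is constant.

We show that regularity of the paths of $\alpha$ is enough, and we determine how much is needed. Let $\mm_1(h)$ be the measure of the set of times $t$ at which $\alpha_t\neq\alpha_{t-h}$. Theorems~\ref{thm:main} and~\ref{thm:sharp} give the following thresholds, where $C^0$ stands for bounded Borel functions and $\gamma_p=p/(2p-d-2)$.
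\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
class of drifts & well posed whenever & counterexample with\\ \hline
$L^p$ envelope, $d+2<p<\infty$ & $\mm_1(h)=O(h^{\gamma_p})$ & $\mm_1(h)=O(h^{\gamma})$, any $\gamma<\gamma_p$\\
$C^\beta$ in the state, $0\le\beta<1$ & $\mm_1(h)=o(h^{(1-\beta)/2})$ & $\mm_1(h)=O(h^{(1-\beta)/2})$
\end{tabular}
\end{center}
The first row is the class of \cite{DW}. The filtration is arbitrary, and nothing else is assumed about how $\alpha$ depends on the noise. The counterexamples use only two actions, and for $d\ge2$ they include equations with a weak solution but no strong one. In particular, no H\"older exponent below one can replace the Lipschitz condition if all adapted controls are to be allowed. The thresholds are sharp for classes of controls. They do not characterize individual controls, since a deterministic control is well posed however rough it is.

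Two natural families lie exactly at the critical regularity, and Theorem~\ref{thm:main} is formulated to include them (Corollary~\ref{cor:examples}). The first consists of all semimartingale controls, for drifts that are Lipschitz in the action. The second consists of bang-bang controls such as $\sgn W^1_t$, for bounded drifts.

The proof uses a Zvonkin transform built from a forecast of the future drift. The forecast is revised at the start of every dyadic time interval, and each revision makes the transform jump. At the critical regularity the jumps are not summable over the scales, so the usual Gronwall argument does not close. Instead we show that, on short time intervals, the first $N$ scales change the logarithm of the distance between two solutions by only a small multiple of $N$. This prevents the solutions from separating.

Several ingredients are borrowed. The logarithmic functional is that of Crippa and De Lellis \cite{CDL}; see \cite{CJ} for its use with SDEs. Maximal functions are combined with the Zvonkin transform as in \cite{Zhang}. Conditioning on the past at dyadic scales is familiar from \cite{Davie,Le}. Our counterexamples realize the discrete form of Tsirelson's equation \cite{Tsirelson,Yor} through a cascade of scales accumulating at time zero, in the spirit of Depauw \cite{Depauw}. For drifts of negative regularity, pathwise nonuniqueness with additive noise was recently proved by Hess-Childs and Rowan \cite{HCR}. Our drifts are functions.

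In the last part of the paper we return to the control problem. Du and Wei \cite{DW} proved that the value functions $V_\eps$ of the mollified problems converge to the weak value $V$ when the action set is countable, and that this can fail otherwise. Under their assumptions we show that $V_\eps$ always converges, and that the limit is the value of the strong formulation over the controls covered by our main theorem (Theorem~\ref{thm:value}). Their counterexample is therefore a gap between the two formulations.

\section*{Preliminaries}

Let $Q_T=[0,T]\times\R^d$. We work on a filtered probability space that satisfies the usual conditions and carries a $d$-dimensional $(\F_t)$-Brownian motion $W$. We write $W^{1,2}_p$ for the parabolic Sobolev space and $\|\cdot\|_{C^\beta}$ for the full spatial H\"older norm, which is the supremum norm when $\beta=0$. For $d+2<p<\infty$ put
\[
\theta=\frac{d+2}{p},\qquad \gamma_p=\frac1{2-\theta}=\frac p{2p-d-2}.
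\]
Then $\frac12<\gamma_p<1$, and $\gamma_p>\theta$ because $(1-\theta)^2>0$.

Let $\Psi\in L^p(Q_T)$ be nonnegative and Borel. A \emph{$\Psi$-process} is a process
\[
X_t=x+\int_0^tv^X_r\md r+\sqrt2W_t,
\]
where $v^X$ is progressively measurable, a.s.\ integrable, and $|v^X_t|\le\Psi(t,X_t)$ for a.e.\ $t$. The next two lemmas are proved in Appendix~\ref{app}. Their constants depend only on $d$, $T$, $\|\Psi\|_{L^p}$ and the exponents involved.

\begin{lemma}[Conditional density bound]\label{lem:density}
Let $X$ be a $\Psi$-process and $s<t$. The conditional law of $X_t$ given $\F_s$ has a density bounded by $C(t-s)^{-d/2}$. Consequently, for $q>(d+2)/2$ and every $\F_s$-measurable random function $g$,
\begin{equation}\label{eq:krylov}
\E\Big[\int_s^t|g(r,X_r)|\md r\,\Big|\,\F_s\Big]\le C(t-s)^{1-\frac{d+2}{2q}}\|g\|_{L^q([s,t]\times\R^d)}.
\end{equation}
\end{lemma}

By \eqref{eq:krylov} and smooth approximation, It\^o's formula holds on $[s,t]$ for $u(r,X_r)$ whenever $u$ is a bounded $\F_s$-measurable random element of $W^{1,2}_p$; see \cite[Theorem~3.7]{KR}. We always take the continuous versions of $u$ and $\nabla u$.

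For a time interval $I$ of length $h$, define the local average
\[
\langle F\rangle_I(z)=\Big(h^{-\frac{d+2}2}\int_I\int_{\R^d}e^{-p|y-z|/\sqrt h}\,|F(t,y)|^p\md y\md t\Big)^{1/p}.
\]

\begin{lemma}[Backward equation]\label{lem:pde}
There is $\lambda\ge1$ with the following property. Let $I=[s,s+h)\subset[0,T]$, let $B$ be a Borel vector field with $|B|\le\Psi$, and let $F\in L^p(I\times\R^d;\R^d)$. Then
\begin{equation}\label{eq:pde}
\partial_tw+\Delta w+(B\cdot\nabla)w-\lambda w=-F\quad\text{on }I\times\R^d,\qquad w(s+h,\cdot)=0,
\end{equation}
has a unique solution in $W^{1,2}_p$, which depends continuously on $(B,F)\in L^p\times L^p$. Moreover:
\begin{enumerate}
\item[\rm(i)] $\|w\|_{W^{1,2}_p}\le C\|F\|_{L^p}$, and $|\nabla w|\le\frac12$ if $|F|\le\Psi$;
\item[\rm(ii)] $|w(s,y)-w(s,z)|\le C\sqrt h\,\big(\langle F\rangle_I(y)+\langle F\rangle_I(z)\big)|y-z|$ for all $y,z$;
\item[\rm(iii)] $\|\nabla w\|_\infty\le Ch^{(1+\beta)/2}\sup_t\|F(t,\cdot)\|_{C^\beta}$ for $0\le\beta<1$.
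\end{enumerate}
\end{lemma}

\subsection*{Problem Formulation}

Let $A$ be a measurable space. Let $\varrho:A\times A\to[0,1]$ be measurable and vanish on the diagonal.

\begin{assumption}\label{ass}
The map $b:Q_T\times A\to\R^d$ is measurable, and for all $(t,y)\in Q_T$ and $a,a'\in A$,
\begin{equation}\label{eq:ass}
|b(t,y,a)|\le\Phi(t,y),\qquad |b(t,y,a)-b(t,y,a')|\le\Phi(t,y)\varrho(a,a').
\end{equation}
The Borel function $\Phi$ either belongs to $L^p(Q_T)$ for some $p\in(d+2,\infty)$ or is constant.
\end{assumption}

If $A$ is standard Borel, one may take the \emph{discrete} choice $\varrho(a,a')=\one_{\{a\ne a'\}}$. The second inequality then follows from the first after doubling $\Phi$. Thus no continuity in the action is required.

A \emph{control} is an $A$-valued progressively measurable process $\alpha$, extended by a fixed action for $t<0$. A \emph{solution} is a continuous adapted process satisfying the integral form of \eqref{eq:state}. It is \emph{strong} if it is adapted to the usual augmentation of every subfiltration for which $W$ is adapted and $\alpha$ is progressively measurable. For $q=1,2$ and an interval $J$, put
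\[
\mm_q(h;J)=\int_{J\cap[0,T]}\varrho(\alpha_t,\alpha_{t-h})^q\md t,\qquad \mm_q(h)=\mm_q(h;[0,T]).
\]
We say that $\mm_q(h)=O(h^\gamma)$ \emph{locally in mean} if there are events $\Omega_j$ with $\PP(\Omega_j)\to1$ and $\sup_{h>0}h^{-\gamma}\E[\one_{\Omega_j}\mm_q(h)]<\infty$ for each $j$. This holds if the bound $O(h^\gamma)$ holds almost surely with a random constant, and also if it holds in $L^1(\PP)$.

\begin{definition}\label{def:regular}
A control is \emph{regular} if one of the following holds.
\begin{enumerate}
\item[(R1)] $\Phi\in L^p(Q_T)$ and $\mm_1(h)=O(h^{\gamma_p})$ locally in mean.
\item[(R2)] $\mm_2(h)=O(h)$ locally in mean.
\item[(R3)] $\Phi$ is constant, and there is $\beta\in[0,1)$ such that $\|b(t,\cdot,a)\|_{C^\beta}\le\Phi$ and $\|b(t,\cdot,a)-b(t,\cdot,a')\|_{C^\beta}\le\Phi\varrho(a,a')$ for all $t,a,a'$. Moreover, almost surely,
\begin{equation}\label{eq:noatom}
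\lim_{r\downarrow0}\ \limsup_{h\downarrow0}\ h^{-(1-\beta)/2}\,\mm_1(h;[t-r,t+r])=0\quad\text{for every }t\in[0,T].
\end{equation}
\end{enumerate}
\end{definition}

Condition \eqref{eq:noatom} holds if $\mm_1(h)=o(h^{(1-\beta)/2})$ a.s. It also allows $\mm_1(h)$ to be of exact order $h^{(1-\beta)/2}$, provided that the oscillation does not concentrate at a single time.

Fix a smooth compactly supported probability density $\zeta$ on $\R^{1+d}$, and let $\zeta_\eps=\eps^{-d-1}\zeta(\cdot/\eps)$. We write $g_\eps=\zeta_\eps*g$ for convolution in $(t,y)$, with $g$ extended by zero outside $Q_T$. The drift $b_\eps$ is bounded and Lipschitz in $y$, uniformly in $(t,a)$. Hence \eqref{eq:state} with $b_\eps$ in place of $b$ has a unique strong solution $X^\eps$ for every control.

Section~\ref{sec:wp} proves well-posedness for regular controls. Section~\ref{sec:sharp} contains the counterexamples, and Section~\ref{sec:value} treats the value function. Appendix~\ref{app} proves the two lemmas above.

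\section{Strong Well-Posedness under Open-Loop Controls}\label{sec:wp}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\alpha$ be regular. For every $x\in\R^d$, equation \eqref{eq:state} has a strong solution $X$, and every solution is indistinguishable from $X$. If $\Phi\in L^p(Q_T)$, then also $\sup_{t\le T}|X^\eps_t-X_t|\to0$ in probability as $\eps\downarrow0$.
\end{theorem}

The proof occupies the rest of the section. We first record three consequences. Say that $\alpha$ \emph{switches on} a closed random set $\Sigma$ if it is constant on each component of $[0,T]\setminus\Sigma$.

\begin{corollary}\label{cor:examples}
Under Assumption~\ref{ass}, equation \eqref{eq:state} has a pathwise unique strong solution in each of the following cases.
\begin{enumerate}
\item[\rm(i)] $A\subset\R^n$, $\varrho(a,a')=|a-a'|\wedge1$, and $\alpha$ is a c\`adl\`ag semimartingale.
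\item[\rm(ii)] $\Phi\in L^p(Q_T)$, and $\alpha$ switches on a set whose upper box dimension is a.s.\ less than
\[
1-\gamma_p=\frac{p-d-2}{2p-d-2}.
\]
For drifts as in {\rm(R3)}, the same holds with the bound $(1+\beta)/2$.
\item[\rm(iii)] $\Phi$ is constant, and $\alpha$ switches on the zero set of a one-dimensional Brownian motion, which may depend on $W$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Write $\alpha=M+\Lambda$, where $M$ is a locally square integrable martingale with $M_0=0$ and $\Lambda$ has finite variation. We have $\int_h^T|\Lambda_t-\Lambda_{t-h}|\md t\le h\operatorname{Var}(\Lambda)$. If $M$ is square integrable, then $\E\int_h^T|M_t-M_{t-h}|^2\md t\le h\,\E|M_T|^2$. Since
\[
\varrho(\alpha_t,\alpha_{t-h})^2\le2|M_t-M_{t-h}|^2+2|\Lambda_t-\Lambda_{t-h}|\qquad(t\ge h),
\]
localization gives (R2).

(ii) The integrand of $\mm_1(h)$ vanishes outside the $h$-neighborhood of $\Sigma\cup\{0\}$. If the upper box dimension of $\Sigma$ is less than $1-\gamma$, this neighborhood has measure $o(h^\gamma)$.

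(iii) Almost surely, for each interval $J$, the quantity $h^{-1/2}|\{t\in J:\dist(t,\Sigma)\le h\}|$ converges to a constant multiple of the local time spent at zero during $J$ (L\'evy's theorem; see \cite{Kingman}). Local time is continuous, so (R3) holds with $\beta=0$.
\end{proof}

\subsection{A Zvonkin Transform with Revised Forecasts}\label{sub:transform}

\paragraph{Reduction to an $L^p$ envelope.}
Suppose that $\Phi$ is constant, and let $\tau_R=\inf\{t:|W_t|\ge R\}$. Up to $\tau_R$, all solutions stay in a fixed ball. Multiply $b$ by a smooth cutoff equal to one on that ball. Add an action $\partial$ with zero drift, at $\varrho$-distance one from all other actions, and use it from time $\tau_R$ on. This increases each $\mm_q(h;J)$ by at most $h$ and preserves the H\"older bounds up to a constant.

A process $X$ solves \eqref{eq:state} up to $\tau_R$ if and only if $X_{t\wedge\tau_R}+\sqrt2(W_t-W_{t\wedge\tau_R})$ solves the modified equation. It therefore suffices to treat the modified equation and let $R\to\infty$. Its envelope lies in every $L^p$.

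From now on, then, $\Phi\in L^p(Q_T)$ with $d+2<p<\infty$. In case (R3) we take $p$ so large that $\theta<(1-\beta)/2$. Let $\gamma$ be $\gamma_p$, $1$ or $(1-\beta)/2$ in cases (R1), (R2) or (R3), respectively. In all cases $\gamma>\theta$. Set
\[
\Psi=\Phi+\sup_{\eps>0}\Phi_\eps .
\]
The maximal inequality gives $\Psi\in L^p(Q_T)$. We redefine $\Psi$ as $\Phi$ on the null set where it is infinite, which is harmless by \eqref{eq:krylov}. Every solution of \eqref{eq:state} and every $X^\eps$ is a $\Psi$-process.

\paragraph{Forecasts.}
Let $h_k=2^{-k}T$, and let $\D_k$ be the partition of $[0,T)$ into half-open intervals of length $h_k$. For $I\in\D_k$, let $t_I$ be its left endpoint and, if $k\ge1$, let $\hat I\in\D_{k-1}$ be its parent. Define
\begin{gather*}
b_I(t,y)=\frac1{h_k}\int_{t_I-h_k}^{t_I}b(t,y,\alpha_s)\md s,\\
\omega_k(t)=\frac1{h_k}\int_0^{4h_k}\varrho(\alpha_t,\alpha_{t-r})\md r,\qquad
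\omega_I=\frac1{h_k}\int_I\omega_k(t)\md t .
\end{gather*}
The field $b_I$ is $\F_{t_I}$-measurable, and $0\le\omega_k\le4$. For $t\in I$, both $b_I$ and $b_{\hat I}$ differ from $b(\cdot,\cdot,\alpha_t)$ by at most $\Phi\,\omega_k(t)$. Therefore
\begin{equation}\label{eq:forecast}
|b(t,y,\alpha_t)-b_I(t,y)|\le\omega_k(t)\Psi(t,y)\quad(t\in I),\qquad |b_I-b_{\hat I}|\le2\omega_I\Psi .
\end{equation}
In case (R3) we likewise have $\|(b_I-b_{\hat I})(t,\cdot)\|_{C^\beta}\le C\omega_I$. By Jensen's inequality and Definition~\ref{def:regular}, there are events $\Omega_j$ with $\PP(\Omega_j)\to1$ and
\begin{equation}\label{eq:omega}
\E\Big[\one_{\Omega_j}\int_0^T\omega_k(t)^2\md t\Big]\le C_jh_k^{\gamma}\qquad(k\ge0).
\end{equation}
In case (R1) the same bound holds with $\omega_k$ in place of $\omega_k^2$. In case (R3) we have used that \eqref{eq:noatom} and compactness give $\mm_1(h)=O(h^\gamma)$ a.s.

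\paragraph{The transform.}
For $I=[0,T)$ put $B_I=b_I$. Recursively, let $B_I=b_I$ at times in $I$ and $B_I=B_{\hat I}$ at all other times. Let $u_I$ solve \eqref{eq:pde} on $[0,T)$ with $B=F=B_I$. By Lemma~\ref{lem:pde}, $u_I$ is $\F_{t_I}$-measurable, $\|u_I\|_{W^{1,2}_p}\le C$, and $|\nabla u_I|\le\frac12$.

Put $w_I=u_I-u_{\hat I}$, with $w_I=u_I$ for $I=[0,T)$. The fields $B_I$ and $B_{\hat I}$ agree after $I$, so $w_I$ vanishes at the right endpoint of $I$. On $I$, it solves \eqref{eq:pde} with $B=b_I$ and
\begin{equation}\label{eq:FI}
F_I=(\mathrm{Id}+\nabla u_{\hat I})(b_I-b_{\hat I}),\qquad |F_I|\le3\omega_I\Psi .
\end{equation}
For $N\ge1$ define
\begin{equation}\label{eq:U}
U(t,y)=\sum_{I\in\D_N}\one_I(t)u_I(t,y)=\sum_{k=0}^N\sum_{I\in\D_k}\one_I(t)w_I(t,y).
\end{equation}
Then $|\nabla U|\le\frac12$. The jump of $U$ at a time $t>0$ is the sum of $w_I(t,\cdot)$ over the intervals $I$ of levels $1,\dots,N$ with $t_I=t$.

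Let $X,Y$ be $\Psi$-processes starting at $x$, and let $Z=X-Y$. With the convention $0/0=0$, set
\begin{gather*}
Q_N=\int_0^T\frac{|\nabla U(t,X_t)-\nabla U(t,Y_t)|^2}{|Z_t|^2}\md t,\qquad
L_I=\frac{|w_I(t_I,X_{t_I})-w_I(t_I,Y_{t_I})|}{|Z_{t_I}|},\\
\mu_{k,m}=\max_{J\in\D_m}\ \sum_{I\in\D_k,\ t_I\in\bar J}L_I .
\end{gather*}
The quantity $Q_N$ controls the noise in the transformed equation, and $\mu_{k,m}$ controls the jumps at scale $k$ on intervals of length $h_m$.

\subsection{Estimates for the Noise and the Jumps}

In this subsection, suprema over $X,Y$ run over all $\Psi$-processes starting at $x$.

\begin{lemma}\label{lem:Q}
$\lim_{L\to\infty}\sup_{N,X,Y}\PP(Q_N>L)=0$.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the Hardy--Littlewood maximal operator in space. For continuous $g\in W^{1,p}(\R^d)$ and all $y,z$,
\[
|g(y)-g(z)|\le C|y-z|\big(\mathcal M|\nabla g|(y)+\mathcal M|\nabla g|(z)\big).
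\]
Apply this to $\nabla w_I(t,\cdot)$, and let $\kappa=(\gamma-\theta)/2>0$. By \eqref{eq:U} and the Cauchy--Schwarz inequality in $k$,
\[
Q_N\le C\sum_{k\le N}\sum_{I\in\D_k}q_I,\qquad
q_I=h_k^{-\kappa}\int_I\Big[(\mathcal M|\nabla^2w_I|)^2(t,X_t)+(\mathcal M|\nabla^2w_I|)^2(t,Y_t)\Big]\md t .
\]
Since $w_I$ is $\F_{t_I}$-measurable, we may use \eqref{eq:krylov} with $q=p/2$. Together with Lemma~\ref{lem:pde}(i) and \eqref{eq:FI}, it gives, for $k\ge1$,
\[
c_I:=\E[q_I\mid\F_{t_I}]\le Ch_k^{1-\theta-\kappa}\|\nabla^2w_I\|^2_{L^p(I\times\R^d)}\le Ch_k^{1-\theta-\kappa}\omega_I^2 .
\]
For $k=0$ we have $c_I\le C$. Hence
\[
\sum_Ic_I\le\Xi:=C+C\sum_{k\ge1}h_k^{-\theta-\kappa}\int_0^T\omega_k^2\md t .
\]
The variable $\Xi$ does not depend on $N,X,Y$, and it is a.s.\ finite by \eqref{eq:omega}.

Let $\chi_I$ be the indicator of the event $\{\sum_{I':\,t_{I'}\le t_I}c_{I'}\le L\}$, all intervals having level at most $N$. Then $\chi_I$ is $\F_{t_I}$-measurable, so $\E\sum\chi_Iq_I=\E\sum\chi_Ic_I\le L$. On $\{\Xi\le L\}$ every $\chi_I$ equals one. Thus $\PP(\sum q_I>L^2)\le\PP(\Xi>L)+1/L$.
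\end{proof}

The critical exponents enter in the next lemma.

\begin{lemma}\label{lem:jumps}
For every $\eta>0$,
\[
\lim_{m\to\infty}\limsup_{N\to\infty}\ \sup_{X,Y}\ \PP\Big(\sum_{k=1}^N\mu_{k,m}>\eta N\Big)=0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: case {\rm(R3)}.} Since $\beta<1-\theta$, Sobolev embedding bounds $\nabla u_{\hat I}$ in $C^\beta$. Hence $\sup_t\|F_I(t,\cdot)\|_{C^\beta}\le C\omega_I$, and Lemma~\ref{lem:pde}(iii) gives
\[
L_I\le Ch_k^{(1+\beta)/2}\omega_I=Ch_k^{-\gamma}\int_I\omega_k\md t .
\]
This yields a bound on $\mu_{k,m}$ that does not depend on $X,Y$. As $k\to\infty$, the upper limit of that bound is at most
\[
C\max_{J\in\D_m}\limsup_{h\downarrow0}h^{-\gamma}\,\mm_1(h;[t_J,t_J+2h_m]),
\]
and so is the upper limit of its Ces\`aro means. By \eqref{eq:noatom} and compactness, this expression tends to zero a.s.\ as $m\to\infty$.

\emph{Step 2: a common bound for {\rm(R1)} and {\rm(R2)}.} Write $h=h_k$ and $t_I^+=t_I+h$. Lemma~\ref{lem:pde}(ii) and \eqref{eq:FI} give
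\[
L_I\le C\sqrt h\,\omega_I\big(\langle\Psi\rangle_I(X_{t_I})+\langle\Psi\rangle_I(Y_{t_I})\big).
\]
We treat the term with $X$, the other being identical. For $K\ge1$ let $G=(\Psi-K)^+$ and $G_I=\langle G\rangle_I(X_{t_I})$. Then $\langle\Psi\rangle_I(X_{t_I})\le CK+G_I$. By Lemma~\ref{lem:density}, $\E e^{-p|y-X_{t_I}|/\sqrt h}\le C(h/t_I^+)^{d/2}$ for every $y$, and this is trivial when $t_I=0$. Therefore
\begin{equation}\label{eq:Gamma}
\E\Gamma_k^p\le C\|G\|_{L^p}^p,\qquad\text{where}\quad\Gamma_k^p=\sum_{I\in\D_k}h\,(t_I^+)^{d/2}G_I^p .
\end{equation}

\emph{Step 3: case {\rm(R1)}.} Let $\tau=\sum_{I\in\D_k}h\omega_I=\int_0^T\omega_k\md t$, $p'=p/(p-1)$ and $\kappa=dp'/(2p)<1$. We have $\omega_I\le4$, and $(t_I^+)^{-\kappa}\le t^{-\kappa}$ for $t\in I$. Splitting the time interval at $\tau$ gives
\[
\sum_Ih\,\omega_I^{p'}(t_I^+)^{-\kappa}\le C\int_0^\tau t^{-\kappa}\md t+C\tau^{-\kappa}\tau\le C\tau^{1-\kappa}.
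\]
Now $(1-\kappa)/p'=1-\theta/2$ and $\gamma_p(1-\theta/2)=\frac12$. H\"older's inequality therefore yields
\[
\sum_I\sqrt h\,\omega_I(K+G_I)\le Kh^{-1/2}\tau+C\big(h^{-\gamma_p}\tau\big)^{1-\theta/2}\,\Gamma_k .
\]
Take expectations on $\Omega_j$. Apply H\"older's inequality with exponents $(1-\theta/2)^{-1}$ and $2/\theta\le p$, and use \eqref{eq:Gamma}. We obtain
\begin{equation}\label{eq:muR1}
\E[\one_{\Omega_j}\mu_{k,m}]\le C_j\big(Kh_k^{\gamma_p-1/2}+\|(\Psi-K)^+\|_{L^p}\big).
\end{equation}

\emph{Step 4: case {\rm(R2)}.} Since $d/(p-2)<1$,
\[
\sum_IhG_I^2\le\Gamma_k^2\Big(\sum_Ih\,(t_I^+)^{-d/(p-2)}\Big)^{1-2/p}\le C\Gamma_k^2 .
\]
For $J\in\D_m$, the Cauchy--Schwarz inequality then gives
\[
\sum_{t_I\in\bar J}\sqrt h\,\omega_I(K+G_I)\le C\Big(\frac1h\int_0^T\omega_k^2\md t\Big)^{1/2}\big(K(h_m+h)^{1/2}+\Gamma_k\big).
\]
By \eqref{eq:omega} with $\gamma=1$ and \eqref{eq:Gamma},
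\begin{equation}\label{eq:muR2}
\E[\one_{\Omega_j}\mu_{k,m}]\le C_j\big(K(h_m+h_k)^{1/2}+\|(\Psi-K)^+\|_{L^p}\big).
\end{equation}

To finish, average \eqref{eq:muR1} or \eqref{eq:muR2} over $k\le N$ and use Markov's inequality. Then let $N$, $m$, $K$ and $j$ tend to infinity, in that order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Stability of Approximate Solutions}

The \emph{defect} of a $\Psi$-process is $\mathsf e(X)=\int_0^T|v^X_t-b(t,X_t,\alpha_t)|\md t$.

\begin{proposition}\label{prop:stability}
Let $X^n,Y^n$ be $\Psi$-processes starting at $x$ whose defects tend to zero in probability. Then $\sup_{t\le T}|X^n_t-Y^n_t|\to0$ in probability.
\end{proposition}

\begin{proof}
\emph{Step 1: a logarithmic inequality.} Fix $X$, $Y$ and $N$, and put
\[
\tilde Z_t=Z_t+U(t,X_t)-U(t,Y_t).
\]
Then $\frac12|Z|\le|\tilde Z|\le\frac32|Z|$, and the same holds for left limits. On $I\in\D_N$, It\^o's formula and the equation for $u_I$ give
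\[
\md\big(X_t+U(t,X_t)\big)=\big[\lambda U+(\mathrm{Id}+\nabla U)(v^X_t-b_I)\big](t,X_t)\md t+\sqrt2\,(\mathrm{Id}+\nabla U)(t,X_t)\md W_t ,
\]
and similarly for $Y$.

Let $\delta_N=2^{-\theta N/2}$ and $\psi(z)=\frac12\log(\delta_N^2+|z|^2)$. This function satisfies
\[
|\nabla\psi(z)|\le\min\{\delta_N^{-1},|z|^{-1}\},\qquad|\nabla^2\psi(z)|\le C|z|^{-2},\qquad\psi(z+y)-\psi(z)\le|y|/|z| .
\]
Apply It\^o's formula to $\psi(\tilde Z)$ on each $I\in\D_N$, and add the finitely many jumps. The terms are bounded as follows.
\begin{itemize}
\item The terms containing $\lambda U$ contribute at most $\lambda T$.
\item The second-order term contributes at most $CQ_N$. The local martingale part $M$ satisfies $\langle M\rangle_T\le CQ_N$.
\item A jump at time $t$ contributes at most $2\sum_{t_I=t}L_I$, the sum running over levels $1,\dots,N$.
\item By \eqref{eq:forecast}, the term containing $v^X-b_I$ contributes at most
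\[
C\delta_N^{-1}\big(\mathsf e(X)+\|\omega_N\|_{L^2(0,T)}\|\Psi(\cdot,X_\cdot)\|_{L^2(0,T)}\big).
\]
The same holds for $Y$.
\end{itemize}
By \eqref{eq:omega} and $\gamma>\theta$, the variables $\delta_N^{-1}\|\omega_N\|_{L^2}$ are bounded in probability. By \eqref{eq:krylov}, $\E\|\Psi(\cdot,X_\cdot)\|_{L^2}^2\le C$. By Lemma~\ref{lem:Q}, both $Q_N$ and $\sup|M|$ are bounded in probability, uniformly in $N,X,Y$. Finally, $\psi(\tilde Z)-\log(\delta_N+|Z|)$ is bounded by an absolute constant.

We conclude that for every $m$, every $J\in\D_m$ and every $t\in\bar J$,
\begin{equation}\label{eq:log}
\log\frac{\delta_N+|Z_t|}{\delta_N+|Z_{t_J}|}\le R_N+C\delta_N^{-1}\big(\mathsf e(X)+\mathsf e(Y)\big)+2\sum_{k=1}^N\mu_{k,m}.
\end{equation}
Here $R_N$ does not depend on $m,J,t$, and it is bounded in probability uniformly in $N,X,Y$.

\emph{Step 2: iteration over short intervals.} For a fixed $m$, call $N$ \emph{good} if the right-hand side of \eqref{eq:log} is at most
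\[
\log\big(\tfrac12\delta_N^{-1/2}\big)=(\theta N/4-1)\log2 .
\]
If $N$ is even and good, then for every $J\in\D_m$,
\begin{equation}\label{eq:step}
|Z_{t_J}|\le\delta_N\quad\Longrightarrow\quad\sup_{\bar J}|Z|\le\delta_N^{1/2}=\delta_{N/2}.
\end{equation}

Take $(X,Y)=(X^n,Y^n)$ and fix $\eta>0$. By Lemma~\ref{lem:jumps} and Step~1, there are $m$ and an arbitrarily large $N_0$ such that
\[
\limsup_{n\to\infty}\PP(N\text{ is not good})\le\eta\qquad\text{for every }N\ge N_0 .
\]
Consider the $2^{m+1}$ integers $2^iN_0$ with $1\le i\le2^{m+1}$. By Markov's inequality, the probability that fewer than $2^m$ of them are good has upper limit at most $2\eta$.

Suppose that at least $2^m$ are good. Use them in decreasing order on the successive intervals of $\D_m$. Since $Z_0=0$, repeated application of \eqref{eq:step} gives $\sup_{[0,T]}|Z|\le\delta_{N_0}$. The choice of integers need not be adapted, because \eqref{eq:log} holds path by path. Thus
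\[
\limsup_{n\to\infty}\PP\Big(\sup_{t\le T}|X^n_t-Y^n_t|>\delta_{N_0}\Big)\le2\eta .
\]
Since $N_0$ can be taken arbitrarily large and $\eta$ is arbitrary, the proposition follows.
\end{proof}

It remains to show that the mollified states have small defect. This also uses the regularity of the control.

\begin{lemma}\label{lem:moll}
Let $g$ be a measurable function on $Q_T\times A$ satisfying \eqref{eq:ass}. Then
\[
\lim_{\eps\downarrow0}\ \sup_X\ \E\int_0^T|g_\eps-g|(t,X_t,\alpha_t)\md t=0,
\]
where $X$ runs over the continuous adapted processes that satisfy the density bound of Lemma~\ref{lem:density} with a fixed constant.
\end{lemma}

\begin{proof}
Let $D_\eps=|g_\eps-g|$. Outside a fixed null set of $(t,y)$ we have $D_\eps(t,y,a)\le D_\eps(t,y,a')+\Psi(t,y)\varrho(a,a')$. For $t\in I\in\D_N$, take $a=\alpha_t$ and average over $a'=\alpha_s$ with $s\in[t_I-h_N,t_I]$. By \eqref{eq:krylov}, the expectation in the statement is at most
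\[
C\sum_{I\in\D_N}\frac1{h_N}\,\E\int_{t_I-h_N}^{t_I}\|D_\eps(\cdot,\cdot,\alpha_s)\|_{L^p}\md s+C\Big(\E\int_0^T\omega_N^2\md t\Big)^{1/2}.
\]
For fixed $N$, the first term tends to zero with $\eps$ by dominated convergence. The second tends to zero as $N\to\infty$, by \eqref{eq:omega} and $\omega_N\le4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Solutions have zero defect, so Proposition~\ref{prop:stability} gives uniqueness.

By Lemma~\ref{lem:moll}, $\E\,\mathsf e(X^\eps)\to0$. Proposition~\ref{prop:stability} then shows that $X^\eps$ is Cauchy in probability for the uniform norm. Its limit $X$ is adapted to every augmented filtration to which all the $X^\eps$ are adapted. Testing with continuous functions shows that $X$ inherits the density bound of Lemma~\ref{lem:density}.

For $g$ as in Lemma~\ref{lem:moll} we claim that
\begin{equation}\label{eq:limit}
\E\int_0^T|g_\eps(t,X^\eps_t,\alpha_t)-g(t,X_t,\alpha_t)|\md t\longrightarrow0 .
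\end{equation}
Indeed, by that lemma we may replace both $g_\eps$ and $g$ by $g_{\eps'}$ at a cost that is small when $\eps$ and $\eps'$ are small. For fixed $\eps'$, the function $g_{\eps'}$ is bounded and Lipschitz in the state, so the remaining term tends to zero with $\eps$. Taking $g=b$ in \eqref{eq:limit} shows that $X$ solves \eqref{eq:state}.
\end{proof}

\section{Sharpness of the Thresholds}\label{sec:sharp}

\subsection{Main Results}

In this section $A=\{0,1\}$, $\varrho$ is discrete, controls vanish for $t<0$, and the equation is
\begin{equation}\label{eq:switch}
\md X_t=\alpha_t\,g(t,X_t)\md t+\sqrt2\md W_t,\qquad X_0=0 .
\end{equation}
The controls will be nonanticipating functionals of $W$. A \emph{weak solution} is a solution on some stochastic basis on which the control is the same functional of the driving Brownian motion.

\begin{theorem}\label{thm:sharp}
Let $d\ge1$, and consider either of the cases
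\[
{\rm(a)}\quad0\le\beta<1,\ \ \gamma=\tfrac{1-\beta}2;\qquad\qquad{\rm(b)}\quad d+2<p<\infty,\ \ \tfrac12\le\gamma<\gamma_p .
\]
There is a compactly supported Borel field $g$, independent of time and of class $C^\beta$ in case {\rm(a)}, and in $L^p(Q_T)$ in case {\rm(b)}, with the following properties.
\begin{enumerate}
\item[\rm(i)] For some control $\alpha$, equation \eqref{eq:switch} has two strong solutions with different laws.
\item[\rm(ii)] If $d\ge2$, then for some control $\alpha'$ it has a weak solution but no strong solution.
\end{enumerate}
Both controls are progressively measurable for the Brownian filtration and satisfy $\mm_1(h)\le Ch^\gamma$ with a deterministic constant. Their switching times accumulate only at zero and form a set of upper box dimension at most $1-\gamma$.
\end{theorem}

Thus the exponent in (R1) cannot be lowered, condition \eqref{eq:noatom} cannot be weakened to $\mm_1(h)=O(h^{(1-\beta)/2})$, and the dimension bounds in Corollary~\ref{cor:examples}(ii) are optimal.

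The idea is to switch on a periodic field only while $\sqrt2W$ is close to its lattice of periods. Then $X-\sqrt2W$ feels the field without any averaging.

\subsection{Construction of the Drift and the Controls}

Let $\bar W=\sqrt2W$, defined for all $t\ge0$.

\paragraph{Scales.}
Fix $\nu\in(0,\gamma)$. In case (b), take $\nu$ so close to $\gamma$ that
\begin{equation}\label{eq:nu}
\nu(d+2)>p(2\gamma-1).
\end{equation}
This is possible precisely because $\gamma<\gamma_p$, and it implies $\nu>2\gamma-1$. For $k\ge1$ and $0\le j\le4$ put
\[
r_k=10^{-k},\quad \ell_k=\lceil r_k^{2\gamma-2}\rceil,\quad\tau_k=\ell_kr_k^2\asymp r_k^{2\gamma},\quad R_{k,j}=10^{\nu j/5}r_k^\nu,\quad t_k=kr_k^{2\nu}.
\]
The radii $R_{k,j}$ form a geometric progression. Fix $c>0$ so small that the shells $\{y:\,||y|-R_{k,j}|\le3cR_{k,j}\}$ are disjoint. Let $\chi_{k,j}$ be dilates of one smooth radial function with values in $[0,1]$, such that $\chi_{k,j}$ is supported in its shell and equals one where $||y|-R_{k,j}|\le2cR_{k,j}$.

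There is $q_0=q_0(d)>0$ such that, for every $y\in\R^d$,
\begin{equation}\label{eq:q0}
\PP\big(\dist(y+\bar W_t,300\mathbb Z^d)<\tfrac12\text{ for all }t\in[1,2]\big)\ge q_0 .
\end{equation}
Indeed, the heat kernel on the torus is bounded below at time one. Set
\[
M_k=\frac{120\,r_k}{q_0\tau_k}\asymp r_k^{1-2\gamma}.
\]
There are $\kappa\in[0,\frac12)$ and $C_1$ such that $2M_k\le C_1t_k^{-\kappa}$ for all $k$. In case (a) take $\kappa=0$, and in case (b) take any $\kappa\in((2\gamma-1)/(2\nu),\frac12)$. Choose $k_0$ so large that
\begin{equation}\label{eq:k0}
t_k\le T\quad\text{and}\quad2C_1t_k^{1-\kappa}\le c\,r_k^\nu\qquad\text{for }k\ge k_0 .
\end{equation}
From now on $k\ge k_0$.

\paragraph{The drift.}
Let $\phi:\R\to[-1,1]$ be smooth, with $\phi(s)=\sgn s$ for $|s|\ge\frac12$. Consider the four fields
\[
\phi(y_1-1)e_1,\qquad\phi(y_1+1)e_1,\qquad\phi(y_1)e_2,\qquad-2\phi(y_2)e_1 ,
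\]
where the last two are replaced by zero if $d=1$. Multiply them by a $[0,1]$-valued smooth cutoff that equals one on $[-101,101]^d$ and is supported in $(-150,150)^d$. Let $F_1,\dots,F_4$ be their $300\mathbb Z^d$-periodic extensions. In case (a), define
\[
g(y)=\sum_{k\ge k_0}\sum_{j=1}^4M_k\,\chi_{k,j}(y)F_j(y/r_k).
\]
In case (b), multiply the $k$th term by $\one_{\{t\le t_k\}}$.

In case (a), the $k$th term is bounded by $Cr_k^\beta$ and has Lipschitz constant at most $Cr_k^{\beta-1}$. The supports are disjoint, so $g\in C^\beta$. In case (b),
\[
\|g\|_{L^p}^p\le C\sum_kk\,r_k^{p(1-2\gamma)+\nu(d+2)}<\infty
\]
by \eqref{eq:nu}. In both cases $|g(t,y)|\le C_1t^{-\kappa}$.

\paragraph{The controls.}
Let $\sigma_{k,j}$ be the first time at which $|\bar W|=R_{k,j}$. Let $\sigma'_{k,j}$ be the first later time at which $|\bar W-\bar W_{\sigma_{k,j}}|=cR_{k,j}$. The intervals $[\sigma_{k,j},\sigma'_{k,j}]$ are disjoint and are ordered in the same way as the radii. \emph{Stage $k$} runs from $\sigma_k:=\sigma_{k,0}$ to $\sigma_{k-1}$, so stages with larger index occur earlier.

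For $1\le j\le4$, divide the \emph{window} $[\sigma_{k,j},\sigma_{k,j}+\tau_k)$ into $\ell_k$ cells of length $r_k^2$. A time $t$ in a cell is \emph{aligned} if $\dist(\bar W_s/r_k,300\mathbb Z^d)<\frac12$ for all $s$ from the start of the cell to $t$. Put $\alpha^{k,j}_t=1$ if all of the following hold, and $\alpha^{k,j}_t=0$ otherwise:
\begin{itemize}
\item $t$ is an aligned time of this window;
\item $t<\sigma'_{k,j}\wedge t_k$;
\item the aligned times of this window before $t$ have measure less than $q_0\tau_k/4$.
\end{itemize}
The process $\alpha^{k,j}$ is adapted and right-continuous. It is the indicator of at most $\ell_k$ intervals, and $M_k\int\alpha^{k,j}_t\md t\le30r_k$.

The beginning of each stage supplies two fair signs, independent of $\F_{\sigma_k}$:
\[
\eta_k=\sgn\big(W^1_{\sigma_k+\tau_k}-W^1_{\sigma_k}\big),\qquad
\xi_k=\sgn\big(2W^1_{\sigma_k+\tau_k/2}-W^1_{\sigma_k}-W^1_{\sigma_k+\tau_k}\big).
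\]
On the event $E_k=\{\sigma_k+\tau_k<\sigma'_{k,0}\}$, they are known before the first window opens. Hence the following controls are progressively measurable:
\[
\alpha=\sum_{k\ge k_0}\alpha^{k,1},\qquad
\alpha'=\sum_{k\ge k_0}\one_{E_k}\Big(\one_{\{\eta_k=1\}}\alpha^{k,1}+\one_{\{\eta_k=-1\}}\alpha^{k,2}+\one_{\{\xi_k=-1\}}(\alpha^{k,3}+\alpha^{k,4})\Big).
\]

For either control, splitting the sum at $r_k^2=h$ gives
\[
\mm_1(h)\le C\sum_k\min\{\tau_k,\ell_kh\}\le C\sum_k\min\{r_k^{2\gamma},h\,r_k^{2\gamma-2}\}\le Ch^\gamma .
\]
Stage $k$ has at most $8\ell_k$ switches. They lie in $[0,t_k]$ and are covered by four intervals of length $\tau_k$. So the switching times accumulate only at zero, and their $h$-neighborhood has measure at most
\[
3h+C\sum_{k:\,t_k>h}\min\{\tau_k+h,\ell_kh\}\le Ch^\gamma\qquad(h\le1).
\]
This proves the last two sentences of Theorem~\ref{thm:sharp}.

\subsection{Proof of Theorem~\ref{thm:sharp}: A Discrete Tsirelson Equation}

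\begin{proof}[Proof of {\rm(i)} and {\rm(ii)}]
\emph{Step 1: successful stages.} Say that stage $k$ \emph{succeeds} if $\sigma_{k,j}+\tau_k<\sigma'_{k,j}\le t_k$ for $0\le j\le4$, and the aligned times of each window have measure at least $q_0\tau_k/4$. In that case $M_k\int\alpha^{k,j}_t\md t=30r_k$ for $1\le j\le4$.

Standard exit time estimates give
\[
\PP(\sigma'_{k,j}-\sigma_{k,j}\le\tau_k)\le C\exp(-r_k^{2\nu-2\gamma}/C),\qquad\PP(\sigma'_{k,4}>t_k)\le Ce^{-k/C}.
\]
Apply \eqref{eq:q0} and the strong Markov property to consecutive pairs of cells. The number of entirely aligned cells in a window then dominates a binomial variable with parameters $\lfloor\ell_k/2\rfloor$ and $q_0$. It is smaller than $q_0\ell_k/4$ with probability at most $Ce^{-\ell_k/C}$. These bounds are summable in $k$. Hence the events
\[
\mathcal G_k=\{\text{every stage }i\ge k\text{ succeeds}\}
\]
increase to an event of probability one.

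\emph{Step 2: the effect of one stage.} Let $Z=X-\bar W$, extended as a constant after $T$. Equation \eqref{eq:switch} is equivalent to $Z_0=0$ and
\begin{equation}\label{eq:ode}
\dot Z_t=\sum\alpha^{k,j}_tM_kF_j\big((\bar W_t+Z_t)/r_k\big),
\end{equation}
where the sum runs over the windows used by the control. Indeed, either equation implies $|\dot Z_t|\le C_1t^{-\kappa}$. By \eqref{eq:k0}, $|Z_t|\le cR_{k,j}$ whenever $\alpha^{k,j}_t=1$, and then $\chi_{k,j}(X_t)=1$. On each interval $[s,T]$ with $s>0$, the right-hand side of \eqref{eq:ode} is Lipschitz in $Z$.

Whether or not it succeeds, stage $k$ changes each coordinate of $Z$ by at most $90r_k$. Hence
\[
Y^k:=Z_{\sigma_k}/r_k\in[-10,10]^d,
\]
and $Z/r_k\in[-100,100]^d$ throughout stage $k$. At aligned times, the argument of $F_j$ differs from $Z/r_k$ by less than $\frac12$ modulo periods. So only the explicit formulas for the fields are used.

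Suppose that the control is $\alpha'$, stage $k$ succeeds, and $|Y^k_1-\eta_k|\ge1$. Let $\mathsf s=\sgn(Y^k_1-\eta_k)$. The first window used adds $30\mathsf s$ to the first coordinate of $Z/r_k$, which then lies in $\mathsf s\cdot[20,40]$. If $\xi_k=-1$, window $3$ moves the second coordinate into $\mathsf s\cdot[20,40]$, and window $4$ then subtracts $60\mathsf s$ from the first. In both cases,
\begin{equation}\label{eq:stage}
|Y^{k-1}_1|\ge2,\qquad\sgn Y^{k-1}_1=\xi_k\,\mathsf s .
\end{equation}
If $|Y^k_1|\ge2$, then $|Y^k_1-\eta_k|\ge1$ holds automatically, and $\mathsf s=\sgn Y^k_1$.

\emph{Step 3: two strong solutions for $\alpha$.} Consider the adapted processes
\[
Z^\pm_t=\pm e_1\sum_kM_k\int_0^t\alpha^{k,1}_s\md s .
\]
On $\mathcal G_k$ they satisfy $Z^\pm_{\sigma_i}/r_i=\pm\frac{10}3e_1$ for all $i\ge k$. By the formula for $F_1$, both solve \eqref{eq:ode} through stage $k$. Let $\sigma^*\le T$ be the stopping time up to which both solve \eqref{eq:ode}. Step~1 shows that $\sigma^*>0$ a.s., and that the first coordinate of $Z^+$ exceeds that of $Z^-$ at $\sigma^*$.

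After $\sigma^*$, continue each process as the unique solution of the Lipschitz equation \eqref{eq:ode}. The continuations are adapted. Only the first coordinate moves, so the strict order persists until $T$. We obtain two strong solutions whose first coordinates have different means at time $T$. This proves (i).

\emph{Step 4: no strong solution for $\alpha'$.} Suppose that $X$ is a solution adapted to the augmented Brownian filtration. The event $D_i=\{|Y^i_1-\eta_i|\ge1\}\cup E_i^c$ belongs to $\F_{\sigma_{i-1}}$. Also $\PP(D_i\mid\F_{\sigma_i})\ge\frac12$, since every real number is at distance at least one from $1$ or from $-1$. Successive conditioning shows that $\PP(\bigcap_{i\ge l}D_i^c)=0$ for every $l$. So infinitely many $D_i$ occur almost surely.

Put $\mathsf s_i=\sgn Y^i_1$, with $\sgn0=1$. By \eqref{eq:stage}, almost surely on $\mathcal G_k$ we have $|Y^i_1|\ge2$ for all $i\ge k$, and
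\begin{equation}\label{eq:tsirelson}
\mathsf s_k=\xi_{k+1}\xi_{k+2}\cdots\xi_l\,\mathsf s_l\qquad\text{for all }l>k .
\end{equation}

Let $\Theta_l$ be the map on Wiener space that reverses the sign of the Brownian bridge of $W^1$ over $[\sigma_l,\sigma_l+\tau_l]$ and leaves the rest of the path unchanged. By the strong Markov property it preserves Wiener measure. For every integrable functional $\varphi$,
\begin{equation}\label{eq:flip}
\E|\varphi\circ\Theta_l-\varphi|\to0\qquad(l\to\infty).
\end{equation}
This holds for bounded cylinder functionals because $\sigma_l+\tau_l\to0$ a.s., and it extends by density.

Fix $k$ with $\PP(\mathcal G_k)\ge\frac34$, and let $l>k$. On $\mathcal G_k\cap\Theta_l^{-1}\mathcal G_k$, the original and the modified path stay in the ball of radius $(1+c)R_{l,0}$ during the modified interval, and they agree outside it. So they give the same times $\sigma_i$ and the same signs $\xi_i$ for $k<i<l$. They give the same $\mathsf s_l$ almost surely, since $\mathsf s_l$ is a function of the path stopped at $\sigma_l$. They give opposite values of $\xi_l$. By \eqref{eq:tsirelson}, $\mathsf s_k\circ\Theta_l=-\mathsf s_k$ with probability at least $\frac12$, for every $l>k$. This contradicts \eqref{eq:flip}.

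\emph{Step 5: a weak solution for $\alpha'$.} Let $Z^K$ be the adapted solution of \eqref{eq:ode} with the stages $k>K$ omitted. Since $|\dot Z^K_t|\le C_1t^{-\kappa}$, the laws of $(W,Z^K)$ are tight. In any limit $(W,Z)$, we have $Z_0=0$, and $W$ is a Brownian motion for the filtration generated by the pair.

Fix $s>0$. For large $K$, the process $Z^K$ satisfies the full equation \eqref{eq:ode} on $[s,T]$. This says that a certain bounded nonnegative functional vanishes at $(W,Z^K)$, namely the truncated uniform norm of the error in the integral equation. The functional is Borel in $W$ and continuous in $Z$. Since the law of $W$ is fixed, its expectation passes to the limit \cite{JM}. So $Z$ solves \eqref{eq:ode} on $[s,T]$. Letting $s\downarrow0$ gives a weak solution, and (ii) is proved.
\end{proof}

\section{The Strong Value Function and the Mollification Limit}\label{sec:value}

\subsection{Main Results}

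Let $A$ be a nonempty Borel subset of a Polish space. Let the drift $b$ and the running cost $f$ be Borel, and suppose that both satisfy \eqref{eq:ass} with $\Phi\in L^p(Q_T)$, $d+2<p<\infty$. For the discrete $\varrho$, this is the standing assumption of \cite{DW}.

The results of Section~\ref{sec:wp} hold with the same proofs for any initial time $s$. Let $\mathcal U_s$ be the set of controls on $[s,T]$ that are progressively measurable for the Brownian filtration and satisfy (R1) or (R2). Each $\alpha\in\mathcal U_s$ has a unique strong state $X$ with $X_s=x$. We may therefore define
\[
J(\alpha;s,x)=\E\int_s^Tf(t,X_t,\alpha_t)\md t,\qquad V^{\rm str}(s,x)=\inf_{\alpha\in\mathcal U_s}J(\alpha;s,x).
\]
Let $V$ be the weak value, that is, the infimum of the same cost over all control--state pairs on all stochastic bases. Let $V_\eps$ be the weak value for $(b_\eps,f_\eps)$.

Write $H(t,y,P)=\inf_{a\in A}\{b(t,y,a)\cdot P+f(t,y,a)\}$. We use two results of Du and Wei. First, $V$ is the unique solution in $W^{1,2}_p(Q_T)$ of the Hamilton--Jacobi--Bellman (HJB) equation
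\begin{equation}\label{eq:hjb}
\partial_tu+\Delta u+H(t,y,\nabla u)=0,\qquad u(T,\cdot)=0;
\end{equation}
this is \cite[Theorem~2.1]{DW}. Second, $V_\eps\to V$ locally uniformly when $A$ is countable \cite[Theorem~3.3]{DW}.

Since $L^p$ is separable, there is a countable set $A_0\subset A$ such that $\{(b,f)(\cdot,\cdot,a):a\in A_0\}$ is $L^p$-dense in $\{(b,f)(\cdot,\cdot,a):a\in A\}$. Define
\[
H_*(t,y,P)=\inf_{a\in A_0}\{b(t,y,a)\cdot P+f(t,y,a)\}.
\]
Convergence in $L^p$ implies a.e.\ convergence along a subsequence. So for each fixed $a\in A$ and a.e.\ $(t,y)$, we have $H_*(t,y,P)\le b(t,y,a)\cdot P+f(t,y,a)$ for all $P$. Thus $H_*$ is the essential infimum of this family of functions with respect to Lebesgue measure on $Q_T$. Up to a null set of $(t,y)$, it does not depend on $A_0$.

\begin{theorem}\label{thm:value}
Under the assumptions of this section, the following hold.
\begin{enumerate}
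\item[\rm(i)] $V^{\rm str}$ is the unique solution in $W^{1,2}_p(Q_T)$ of \eqref{eq:hjb} with $H$ replaced by $H_*$. The infimum defining $V^{\rm str}$ may be restricted to controls that take finitely many values and are constant on the intervals of a deterministic partition.
\item[\rm(ii)] $V_\eps\to V^{\rm str}$ locally uniformly on $Q_T$.
\item[\rm(iii)] $V^{\rm str}\ge V$. Equality holds on $Q_T$, or equivalently $V_\eps\to V$ on $Q_T$, if and only if $H_*(t,y,\nabla V)=H(t,y,\nabla V)$ a.e.
\end{enumerate}
\end{theorem}

The condition in (iii) holds when $A$ is countable. It also holds when $(b,f)$ is continuous in $a$, since $A_0$ can be chosen dense in $A$. It fails in \cite[Example~3.4]{DW}.

\subsection{Proof of Theorem~\ref{thm:value}}

\begin{proof}
\emph{Step 1: the mollification limit.} Let $u$ be the weak value for the action set $A_0$. By the first quoted result, $u$ is the unique solution of the equation in (i).

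Convergence in $L^p$ implies uniform convergence after convolution with $\zeta_\eps$. Hence the mollified Hamiltonians for $A$ and for $A_0$ agree everywhere. By the first quoted result, so do the mollified values. The second quoted result now gives $V_\eps\to u$ locally uniformly.

\emph{Step 2: $u\le V^{\rm str}$.} Let $\alpha\in\mathcal U_s$. The pair $(\alpha,X^\eps)$ is admissible for the mollified problem. By \eqref{eq:limit} with $g=f$,
\[
V_\eps(s,x)\le\E\int_s^Tf_\eps(t,X^\eps_t,\alpha_t)\md t\longrightarrow J(\alpha;s,x).
\]
Hence $u(s,x)\le J(\alpha;s,x)$.

\emph{Step 3: $V^{\rm str}\le u$.} For $a\in A_0$ put
\[
D(t,y,a)=b(t,y,a)\cdot\nabla u(t,y)+f(t,y,a)-H_*(t,y,\nabla u(t,y)).
\]
Since $\nabla u$ is bounded, $0\le D\le C\Phi$. Fix $\eta>0$, enumerate $A_0$, and let $\vartheta_0(t,y)$ be the first action with $D\le\eta\Phi$. The measure $\Phi^p\md t\md y$ is finite. So there is a map $\vartheta:Q_T\to A_0$, constant on each of finitely many cubes and on the complement of their union, with $\|\Phi\one_{\{\vartheta\ne\vartheta_0\}}\|_{L^p}\le\eta$. It follows that $\|D(\cdot,\cdot,\vartheta)\|_{L^p}\le C\eta$.

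On a uniform partition $s=s_0<\dots<s_n=T$, put $\alpha_t=\vartheta(s_i,X_{s_i})$ for $t\in[s_i,s_{i+1})$. By Theorem~\ref{thm:main}, this defines $\alpha\in\mathcal U_s$ and its state recursively. It\^o's formula, \eqref{eq:krylov} and the Cauchy--Schwarz inequality give
\[
J(\alpha;s,x)-u(s,x)=\E\int_s^TD(t,X_t,\alpha_t)\md t\le C\eta+C\Big(\int_s^T\PP\big(\alpha_t\ne\vartheta(t,X_t)\big)\md t\Big)^{1/2}.
\]

Fix $r>0$ and let $t\in[s_i,s_{i+1})$. If $\alpha_t\ne\vartheta(t,X_t)$, then either $(t,X_t)$ lies within distance $r$ of the boundary of one of the cubes, or $|t-s_i|+|X_t-X_{s_i}|\ge r$. By \eqref{eq:krylov}, the expected time spent in the first situation tends to zero with $r$, uniformly in $n$. Also by \eqref{eq:krylov}, $\E|X_t-X_{s_i}|\le Cn^{-1/2}$, so the probability of the second tends to zero as $n\to\infty$. Therefore $\limsup_nJ(\alpha;s,x)\le u(s,x)+C\eta$. This proves (i) and (ii).

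\emph{Step 4: the criterion.} Every strong control--state pair is a weak one, so $V^{\rm str}\ge V$. If $V=V^{\rm str}$, subtracting the two HJB equations gives the identity in (iii). Conversely, that identity shows that $V$ solves the equation in (i), and uniqueness gives $V=V^{\rm str}$.
\end{proof}

\appendix
\section{Proofs of Lemmas~\ref{lem:density} and~\ref{lem:pde}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
By \cite[Lemma~1.1(i)]{DW}, a $\Psi$-process satisfies $\E\int_0^T|g(r,X_r)|\md r\le C\|g\|_{L^p}$ for deterministic $g$. Hence It\^o's formula applies along $X$ to deterministic functions in $W^{1,2}_p$.

Let $0\le\varphi\in C_c^\infty(\R^d)$. There is $u\in W^{1,2}_p([0,t]\times\R^d)$ with
\[
\partial_ru+\Delta u+\Psi|\nabla u|=0,\qquad u(t,\cdot)=\varphi .
\]
Indeed, take $\varphi-u$ to be the solution of \eqref{eq:hjb} with horizon $t$, the closed unit ball as action set, drift $\Psi a$ and cost $-\Delta\varphi-\Psi a\cdot\nabla\varphi$. By It\^o's formula, $u(r,X_r)$ is a supermartingale. Thus $\E[\varphi(X_t)\mid\F_s]\le\|u(s,\cdot)\|_\infty$.

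The bounded function $u$ also solves the linear equation with drift $B=\Psi\nabla u/|\nabla u|$, where $B=0$ if $\nabla u=0$. By Aronson's estimate \cite[Theorem~7]{Aronson}, for $|B|\le\Psi\in L^p$ with $p>d+2$, the fundamental solution of $\partial_r+\Delta+B\cdot\nabla$ is at most $C(t-s)^{-d/2}$, with $C$ depending only on $d,p,T$ and $\|\Psi\|_{L^p}$. Therefore
\[
\E[\varphi(X_t)\mid\F_s]\le C(t-s)^{-d/2}\|\varphi\|_{L^1}.
\]
Applying this to a countable dense family of $\varphi$ proves the density bound.

The conditional density of $X_r$ has mass one, so its $L^{q/(q-1)}$ norm is at most $C(r-s)^{-d/(2q)}$. H\"older's inequality in space and then in time gives \eqref{eq:krylov}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pde}]
Define
\[
\mathcal RG(t)=\int_t^{s+h}e^{-\lambda(r-t)}e^{(r-t)\Delta}G(r)\md r .
\]
By maximal regularity for the heat equation, $\mathcal R$ maps $L^p$ boundedly into $W^{1,2}_p$, uniformly in $I$.

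Let $\mathsf w$ be either the constant $1$ or the weight $\mathsf w(y)=e^{-|y-z|/\sqrt h}$, for a fixed $z$. For $0<\tau\le h$ we have $\mathsf w(y)\le\mathsf w(y')e^{|y-y'|/\sqrt\tau}$. H\"older's inequality applied to the heat kernel gives
\[
\|\mathsf w\nabla^je^{\tau\Delta}\varphi\|_\infty\le C\tau^{-\frac j2-\frac d{2p}}\|\mathsf w\varphi\|_{L^p(\R^d)},\qquad j=0,1 .
\]
H\"older's inequality in time then yields, with $C_0=C_0(d,p)$,
\begin{equation}\label{eq:weighted}
\|\mathsf w\nabla^j\mathcal RG\|_\infty\le C_0(h\wedge\lambda^{-1})^{1-\frac{j+\theta}2}\|\mathsf wG\|_{L^p},\qquad j=0,1 .
\end{equation}

Choose $\lambda\ge1$ with $C_0\lambda^{-(1-\theta)/2}\|\Psi\|_{L^p}\le\frac13$. Then the operator $G\mapsto(B\cdot\nabla)\mathcal RG$ has norm at most $\frac13$ for each of the norms $\|\mathsf wG\|_{L^p}$, and it depends continuously on $B\in L^p$. Solutions of \eqref{eq:pde} are exactly the functions $w=\mathcal RG$ with $G=F+(B\cdot\nabla)\mathcal RG$. This gives existence, uniqueness, continuous dependence, and the bound $\|\mathsf wG\|_{L^p}\le\frac32\|\mathsf wF\|_{L^p}$. Taking $\mathsf w=1$ proves (i).

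For the exponential weight, $\|\mathsf wF\|_{L^p}=h^{\theta/2}\langle F\rangle_I(z)$. So \eqref{eq:weighted} gives
\[
|\nabla^jw(s,z)|\le Ch^{1-j/2}\langle F\rangle_I(z),\qquad j=0,1 .
\]
If $|y-z|\ge\sqrt h$, the case $j=0$ proves (ii). Otherwise use the case $j=1$ along the segment from $y$ to $z$, on which $\langle F\rangle_I$ varies by a factor of at most $e$.

Finally, $\|\nabla e^{\tau\Delta}\varphi\|_\infty\le C\tau^{(\beta-1)/2}\|\varphi\|_{C^\beta}$. Since $w=\mathcal RF+\mathcal R((B\cdot\nabla)w)$, we obtain
\[
\|\nabla w\|_\infty\le Ch^{(1+\beta)/2}\sup_t\|F(t,\cdot)\|_{C^\beta}+\tfrac13\|\nabla w\|_\infty ,
\]
which proves (iii).
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Aronson} D.~G. Aronson, \emph{Non-negative solutions of linear parabolic equations}, Ann. Scuola Norm. Sup. Pisa (3), 22 (1968), pp.~607--694.

\bibitem{Bogso} A.-M. Bogso et al., \emph{Stochastic optimal control for systems with drifts of bounded variation: a maximum principle approach}, preprint, 2025.

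\bibitem{CJ} N.~Champagnat and P.-E. Jabin, \emph{Strong solutions to stochastic differential equations with rough coefficients}, Ann. Probab., 46 (2018), pp.~1498--1541.

\bibitem{Criens} D.~Criens, \emph{Stochastic optimal control problems with measurable coefficients and unbounded drift}, arXiv:2404.17236.

\bibitem{CPP} D.~Criens, H.~Park, and J.~Park, \emph{Stochastic control representations for extremal solutions of HJB Dirichlet problems with measurable coefficients}, arXiv:2611.21092.

\bibitem{CDL} G.~Crippa and C.~De Lellis, \emph{Estimates and regularity results for the DiPerna--Lions flow}, J. Reine Angew. Math., 616 (2008), pp.~15--46.

\bibitem{Davie} A.~M. Davie, \emph{Uniqueness of solutions of stochastic differential equations}, Int. Math. Res. Not. IMRN (2007), rnm124.

\bibitem{deFeo} F.~de Feo, \emph{Stochastic optimal control with measurable coefficients and applications}, arXiv:2502.02352.

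\bibitem{Depauw} N.~Depauw, \emph{Non unicit\'e des solutions born\'ees pour un champ de vecteurs BV en dehors d'un hyperplan}, C. R. Math. Acad. Sci. Paris, 337 (2003), pp.~249--252.

\bibitem{DW} K.~Du and Q.~Wei, \emph{Optimal control of SDEs with merely measurable drift: an HJB approach}, arXiv:2509.01054.

\bibitem{DR} R.~Duboscq and A.~R\'eveillac, \emph{Stochastic regularization effects of semi-martingales on random functions}, J. Math. Pures Appl., 106 (2016), pp.~1141--1173.

\bibitem{FGP} F.~Flandoli, M.~Gubinelli, and E.~Priola, \emph{Well-posedness of the transport equation by stochastic perturbation}, Invent. Math., 180 (2010), pp.~1--53.

\bibitem{HCR} E.~Hess-Childs and K.~Rowan, \emph{Sharp pathwise nonuniqueness for additive SDEs}, arXiv:2604.23883.

\bibitem{HKP} H.~Holden, K.~H. Karlsen, and P.~H.~C. Pang, \emph{Strong solutions of a stochastic differential equation with irregular random drift}, arXiv:2106.01790.

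\bibitem{JM} J.~Jacod and J.~M\'emin, \emph{Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e}, in S\'eminaire de Probabilit\'es XV, Lecture Notes in Math. 850, Springer, 1981, pp.~529--546.

\bibitem{Kingman} J.~F.~C. Kingman, \emph{An intrinsic description of local time}, J. London Math. Soc. (2), 6 (1973), pp.~725--731.

\bibitem{KR} N.~V. Krylov and M.~R\"ockner, \emph{Strong solutions of stochastic equations with singular time dependent drift}, Probab. Theory Related Fields, 131 (2005), pp.~154--196.

\bibitem{Le} K.~L\^e, \emph{A stochastic sewing lemma and applications}, Electron. J. Probab., 25 (2020), paper 38.

\bibitem{MPT1} O.~Menoukeu-Pamen and L.~Tangpi, \emph{Strong solutions of some one-dimensional SDEs with random and unbounded drifts}, arXiv:1810.01314.

\bibitem{MPT2} O.~Menoukeu-Pamen and L.~Tangpi, \emph{Maximum principle for stochastic control of SDEs with measurable drifts}, arXiv:2101.06205.

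\bibitem{Tsirelson} B.~S. Tsirelson, \emph{An example of a stochastic differential equation having no strong solution}, Theory Probab. Appl., 20 (1975), pp.~416--418.

\bibitem{Veretennikov} A.~Yu. Veretennikov, \emph{On strong solutions and explicit formulas for solutions of stochastic integral equations}, Math. USSR-Sb., 39 (1981), pp.~387--403.

\bibitem{Yor} M.~Yor, \emph{Tsirel'son's equation in discrete time}, Probab. Theory Related Fields, 91 (1992), pp.~135--152.

\bibitem{Zhang} X.~Zhang, \emph{Stochastic homeomorphism flows of SDEs with singular drifts and Sobolev diffusion coefficients}, Electron. J. Probab., 16 (2011), pp.~1096--1116.

\bibitem{Zhao} G.~Zhao, \emph{SDEs with random and irregular coefficients}, arXiv:2003.04436.

\bibitem{Zvonkin} A.~K. Zvonkin, \emph{A transformation of the phase space of a diffusion process that removes the drift}, Math. USSR-Sb., 22 (1974), pp.~129--149.

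\end{thebibliography}

\end{document}
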